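# Eliciting Once: A Short Document Nearly Matches Any Log-Concave In-Loop Expert in High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) can consult an expert before every evaluation, or ask once for a short belief document. We prove that asking once loses little in high dimension $d$. We assume that the objective is a Gaussian process (GP) sample on a finite set, with a Matérn, squared-exponential or similar isotropic kernel. The expert is calibrated, and its knowledge, however extensive, has a log-concave likelihood. Fix $\varepsilon,\gamma\in(0,1)$ and a budget $d\le n\le\exp(d^\gamma)$. Our document contains one ball and a number of anchors whose mean is logarithmic in the radius of the domain. With it, a fixed uncertainty-sampling loop using $\max(n,d^{C})$ evaluations comes within $\varepsilon\sqrt{d\log(2+\log_d n)}$ of the best in-loop policy using $n$. Here $C$ depends on $\varepsilon$, $\gamma$ and the kernel. Up to a constant, the loss is an $\varepsilon$ fraction of the most that $n$ evaluations can add to such knowledge. Two further results hold on a fine grid in a cube with fixed lengthscale. A Gaussian model with fixed correlation $\rho\in(0,1)$ to the objective is worth $\exp(d^{\rho^2+o(1)})$ evaluations. Without log-concavity, an in-loop expert may find the optimum with polynomially many evaluations while every document of $2^{d/2}$ bits is asymptotically useless.

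## 1 Introduction

An expert, whether a person or a large language model (LLM), may know far more about an objective than fits in a short message. Which part of that knowledge matters can depend on evaluations that have not yet been made. This is the case for keeping the expert inside the BO loop, at the price of a consultation per query.

Giroux, Guay Hottin and Bonizzato (2026) argue for the opposite design. Their method, HapBO, obtains one document in a Prior Specification Language (PSL), compiles it into a bounded multiplier on the acquisition function, and never calls the expert again. It outperforms in-loop methods on most of their benchmarks. Their theory shows that a wrong belief costs at most a constant factor in a regret bound for expected improvement (EI). It also shows that exponentially many anchors can reproduce any Lipschitz belief landscape. Neither result bounds what is lost by dismissing the expert, and the authors list one-shot elicitation among their limitations.

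We ask whether a short document, written before any data arrive, can replace the best possible in-loop expert. Our results concern isotropic GP objectives, calibrated experts, large $d$, and budgets up to $\exp(d^\gamma)$ with $\gamma<1$.

**(i) Eliciting once nearly suffices for log-concave knowledge** (Theorem 1). One region and a few anchors match every in-loop policy, up to a small loss and an additive polynomial overhead in evaluations. Above a polynomial budget there is no overhead. The belief itself is never reproduced.

**(ii) Prior fidelity has an exact exchange rate** (Theorem 2). On a grid in a cube, a $\rho$-correlated model and $\exp(d^\gamma)$ evaluations together reach the fraction $\max(\rho,\sqrt\gamma)+o(1)$ of the optimum, and no policy does better.

**(iii) The assumption on the knowledge cannot be dropped** (Theorem 3). For one non-log-concave expert, no document of $2^{d/2}$ bits gives any optimizer a nonvanishing advantage.

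## 2 Related Work

**Prior-guided BO.** πBO (Hvarfner et al., 2022) and α-πBO (Guay-Hottin et al., 2025) weight the acquisition function by a belief. The guarantees for πBO and HapBO compare the weighted method with a prior-free bound. Fehring et al. (2025) improve the information-gain term when queries concentrate in a small set, and Hennig et al. (2026) bound the savings of prior-guided successive halving. Our comparator is stronger: it is the optimal policy with unlimited access to the expert.

**LLMs for BO.** LLAMBO (Liu et al., 2024) calls the model throughout the search. Thomas et al. (2026) find no average gain from a second consultation. Chen et al. (2026) find that handing over to a numerical optimizer after a warm-up matches continued LLM control. Yu et al. (2026) prove that their staged compiler can represent any GP belief. We know of no earlier bound on the loss of a short document against an optimal in-loop expert.

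**High-dimensional random objectives.** Wüthrich et al. (2021) bound the fraction of the optimum attainable in large domains, Wu et al. (2023) study local BO on GP samples, and Benning and Döring (2026) analyze gradient-span methods. These works do not address elicitation.

**Borrowed tools.** Lemma 2 adapts Maurey's (1991) proof of concentration from the Prékopa–Leindler inequality. The Gaussian tilt in Lemma 1 is in the spirit of Eldan (2013). Lemma 3 uses the determinant splitting of Vakili et al. (2021). The anchors are chosen by the perceptron argument (Novikoff, 1962). Theorem 3 embeds the index problem of one-way communication (Kremer et al., 1999).

## 3 Methodology

### 3.1 Objective and expert

Distances are measured in lengthscales, and $B(c,R)$ is a closed Euclidean ball.

**Assumption 1 (objective).** The candidate set $\mathcal X\subset B(0,\Lambda)\subset\mathbb R^d$ is finite, of any size. The objective $f$ is a centered GP with kernel
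$$k(x,x')=\int e^{-u|x-x'|^2/2}\,w(du).$$
Here $w$ is a fixed probability measure on $(0,\infty)$ with $\int(u^a+u^{-a})\,w(du)<\infty$ for some $a\in(0,1]$. An evaluation at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise, with known $\sigma\in[0,1]$.

This covers the squared-exponential kernel ($w$ a point mass), every Matérn kernel ($w$ inverse gamma) and every rational quadratic kernel ($w$ gamma).

The expert's knowledge is a random variable $W$, jointly distributed with $f$. The evaluation noise is independent of $(f,W)$. The expert is *calibrated*: its belief is the conditional law of $f$ given $W$.

**Assumption 2 (log-concave knowledge).** Almost surely, the law of $(f(x))_{x\in\mathcal X}$ given $W$ has a log-concave density with respect to the GP law.

Examples include jointly Gaussian simulators, noisy past data, probit or logit preferences and ratings, exact rankings, and the location of the maximizer of a copy of $f$ with Gaussian errors. Any number of conditionally independent sources of these kinds may be combined. The belief can be non-Gaussian and can take exponentially many numbers to describe.

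An *in-loop policy* makes $n$ evaluations and recommends $\hat x\in\mathcal X$. Each of its decisions may depend on $W$, on all earlier observations and on private randomness. We write $V_{\rm loop}(n)$ for the supremum of $\mathbb Ef(\hat x)$ over these policies, and $V_0(n)$ for the same quantity without $W$. Computation is unrestricted throughout.

### 3.2 Deterministic compilation

A *document* is chosen from $W$ before any evaluation. It consists of a center $c$ and $J$ signed anchors $(z_j,\chi_j)\in\mathcal X\times\{\pm1\}$. Given parameters $R,\beta>0$ and $\alpha\in(0,1)$, it compiles to
$$\pi=\mathbf 1_{B(c,2R)},\qquad M=1-\alpha+\alpha\pi,\qquad \mu_0=\beta\sum_{j\le J}\chi_j\,k(\cdot,z_j).$$

### 3.3 Shaping the acquisition function

The *one-shot loop* uses the surrogate $\mathcal{GP}(\mu_0,k)$, with posterior mean $\mu_t$ and standard deviation $\sigma_t$. It queries
$$x_t\in\arg\max_{x\in\mathcal X}\ \sigma_{t-1}(x)M(x),\qquad t=1,\dots,N,$$
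breaking ties in a fixed order. It then recommends the maximizer of $\mu_N$ in $\mathcal X\cap B(c,2R)$.

The selection rule is HapBO's, with uncertainty as the base acquisition in place of EI. Unlike PSL anchors, ours act on the surrogate mean. The queries do not depend on the observed values, so they can be issued in one batch.

## 4 Results

Write
$$\kappa=\frac{\log n}{\log d},\qquad D=\sqrt{d\log(2+\kappa)}.$$

### 4.1 One document against the in-loop expert

**Theorem 1 (eliciting once).** Fix the kernel and $\varepsilon,\gamma\in(0,1)$. There are integers $C_1,d_0$ and a trust level $\alpha<1$ with the following property. Let $d\ge d_0$ and $d\le n\le\exp(d^\gamma)$, and let Assumptions 1 and 2 hold. Then the expert can write a document with
$$\mathbb EJ\le 2\log(3+2\Lambda)+2$$
for which the one-shot loop with $N=\max(n,d^{C_1})$ evaluations satisfies
$$\mathbb Ef(\hat x)\ \ge\ V_{\rm loop}(n)-\varepsilon D.$$
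The parameters $R$ and $\beta$ depend on neither $\mathcal X$ nor $W$.

The loss is measured against what evaluations contribute, which can be far smaller than the optimum. Under the same assumptions, $V_{\rm loop}(n)-V_{\rm loop}(0)=O(D)$ (Corollary 1). Theorem 2 with $\rho=0$ shows that this order is attained.

The main step is a localization theorem (Theorem 4): an in-loop expert does little better than choosing one ball of radius about $\sqrt\kappa$ in advance and receiving its maximum. The reason is that $n$ evaluations move a log-concave belief only a polynomial distance in the kernel's Hilbert space. A displacement of that size can substantially improve the outlook of only a few such balls. By concentration, the freedom to choose among few balls is worth little.

### 4.2 The value of a correlated model

Fix $\ell>0$ and let $\mathcal X_d=\ell^{-1}\{-1,-1+\tfrac1d,\dots,1\}^d$. On this grid $\mathbb E\max f=(1+o(1))\sqrt{d\log d}$ (Lemma 4), and the document of Theorem 1 takes $O(d\log^2d)$ bits on average.

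**Theorem 2 (exchange rate).** Let Assumption 1 hold on $\mathcal X_d$. Let $W=\rho f+\sqrt{1-\rho^2}f'$, where $f'$ is an independent copy of $f$ and $\rho\in[0,1)$ may vary with $d$. Suppose that $d\to\infty$, $\kappa\to\infty$ and $n\le\exp(d^\gamma)$ for a fixed $\gamma\in(0,1)$. Then
$$V_{\rm loop}(n)=(1+o(1))\sqrt{d\,\max(\rho^2\log d,\ \log\kappa)}.$$
A one-shot loop with $n$ evaluations attains the same asymptotic value.

For $n=\lfloor\exp(d^\gamma)\rfloor$ this is the fraction $\max(\rho,\sqrt\gamma)+o(1)$ of the optimum. Recommending the maximizer of $W$ gives the fraction $\rho$. Hence, for fixed $\rho\in(0,1)$, a prior-free optimizer needs $\exp(d^{\rho^2+o(1)})$ evaluations to catch up, and that many suffice.

When $\gamma<\rho^2$, nothing in the model beyond its maximizer affects the leading term. This agrees with the small gains that Giroux et al. observe from more faithful elicitors, although their test functions are not GP samples.

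### 4.3 Knowledge that cannot be compiled

**Theorem 3 (separation).** Under Assumption 1 on $\mathcal X_d$, there is a knowledge variable $W$ such that, as $d\to\infty$:

(a) $V_{\rm loop}(2d^6)=\mathbb E\max f-o(1)$.

(b) Any optimizer that receives one message of at most $2^{d/2}$ bits, computed from $W$, and then makes $N$ evaluations has value at most $V_0(N)+o(1)$, uniformly in $N$.

By Theorem 2 with $\rho=0$, the value in (b) is a vanishing fraction of the optimum whenever $N=\exp(d^{o(1)})$.

All proofs are in Appendix A.

## 5 Conclusion and future work

For high-dimensional isotropic GP objectives and calibrated log-concave knowledge, one region and a few anchors capture nearly all that an in-loop expert can offer, given a polynomial allowance of evaluations. For unrestricted knowledge this fails.

The results have limits. The constants $d_0$ and $C_1$ are large, so the theorems do not cover budgets of a few dozen queries. We have not determined whether $C_1$ must grow as $\varepsilon\to0$. Our trust level tends to one with the required accuracy, and so may exceed HapBO's cap of $0.9$. We do not prove that shaped EI has the same guarantee, and we do not treat miscalibrated experts.

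## A Theory

**Notation.** Constants $C$ may change between lines. They depend only on the kernel and $\gamma$, and in A.6–A.7 also on $\ell$. We take $d$ large and $d\le n\le\exp(d^\gamma)$, so that $\kappa\ge1$ and $D\ge\sqrt d$. We write $\mathcal X_{c,R}=\mathcal X\cap B(c,R)$, and take maxima over this set only when it is nonempty. The 1-Wasserstein distance is $\mathcal W_1$.

A law on an affine subspace of a Euclidean space is *strongly log-concave* (SLC) if its density is $e^{-|\xi|^2/2-V(\xi)}$ with $V$ convex, possibly infinite. We use four standard facts (Ledoux, 2001; Boucheron et al., 2013).

- **(F1) Concentration.** Under an SLC law, every 1-Lipschitz $G$ satisfies $\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{\lambda^2/2}$. In particular $\operatorname{Var}G\le1$.
- **(F2) Dudley's bound.** Let $\xi$ be SLC. Let $T$ be a set of vectors of norm at most $\eta\le1$, with $\delta$-covering numbers at most $(C(2+R)/\delta)^{Cd}$ for $\delta\le1$. Then $\mathbb E\sup_{v\in T}|\langle\xi-\mathbb E\xi,v\rangle|\le C\eta\sqrt{d\log((2+R)/\eta)}$.
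- **(F3) Isoperimetry.** If $\xi$ is standard Gaussian and $\Pr(\xi\in K)\ge\frac12$, then $\Pr(\operatorname{dist}(\xi,K)>t)\le e^{-t^2/2}$.
- **(F4) Prékopa–Leindler.** If nonnegative functions satisfy $p_0(v)p_1(v')\le p(\frac{v+v'}2)^2$ for all $v,v'$, then $\int p_0\int p_1\le(\int p)^2$.

### A.1 Features and frequency bands

In $\mathbb F=\bigoplus_{j\ge0}(\mathbb R^d)^{\otimes j}$, define
$$\varphi_u(x)=e^{-u|x|^2/2}\Big(u^{j/2}x^{\otimes j}/\sqrt{j!}\Big)_{j\ge0}.$$
Then $\langle\varphi_u(x),\varphi_u(x')\rangle=e^{-u|x-x'|^2/2}$. Thus $\Phi(x)=(\varphi_u(x))_u\in\mathcal H:=L^2(w;\mathbb F)$ is a feature map for $k$. Since $1-e^{-t}\le t^a$,
$$\|\Phi(x)-\Phi(x')\|\le C|x-x'|^a.\tag{1}$$

Write $f(x)=\langle\xi,\Phi(x)\rangle$, with $\xi$ standard Gaussian in the finite-dimensional space $E=\operatorname{span}\Phi(\mathcal X)$. Append the standardized noise variables to form $\bar\xi=(\xi,\zeta)$. Each observation is a linear functional of $\bar\xi$. Under Assumption 2, the law of $\bar\xi$ given $W$ is SLC.

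For $i\in\mathbb Z$ let $w_i=w([2^i,2^{i+1}))$, so that $w_i\le C2^{-a|i|}$. For $\theta\ge0$ put
$$\Phi_i(x,\theta)=w_i^{-1/2}\Big(\mathbf 1\{2^i\le u<2^{i+1}\}\,e^{-\theta(2^{-i}u-1)}\varphi_u(x)\Big)_u,$$
with $\Phi_i=0$ if $w_i=0$. Different bands are orthogonal, and $\Phi(x)=\sum_i\sqrt{w_i}\,\Phi_i(x,0)$. For $h\in\mathcal H$ define
$$h_i^*(x)=\sup_{\theta\ge0}|\langle h,\Phi_i(x,\theta)\rangle|,\qquad h_i^\sharp(x)=\sup_{y\in\mathbb R^d}e^{-2^i|x-y|^2/8}\,h_i^*(y).$$
Both are continuous in $x$ and are seminorms in $h$, with $h_i^*\le h_i^\sharp\le\|h\|$. The substitution $x\mapsto2^{i/2}x$, $u\mapsto2^{-i}u$ turns band $i$ into band $0$.

Under every SLC law,
$$\mathbb E\sup_{B(c,R)}(\xi-\mathbb E\xi)_i^\sharp\ \le\ b_i(R):=C\sqrt{d\log(2+2^{i/2}R)}.\tag{2}$$
To see this, take $i=0$. The map $\Phi_0$ is $\sqrt2$-Lipschitz in $x$. Also $\|\Phi_0(x,\theta)-\Phi_0(x,\theta')\|^2\le|\vartheta(\theta)-\vartheta(\theta')|$, where $\vartheta(\theta)\in[0,1]$ is the mean of $e^{-\theta(u-1)}$ over the band. Hence (F2) applies to $h_0^*$ on any ball. Finally,
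$$\sup_{B(c,R)}h_0^\sharp\le\sum_{l\ge0}e^{-l^2/8}\sup_{B(c,R+l+1)}h_0^*.$$

### A.2 Functions of bounded norm have few peaks

The next lemma is deterministic and does not involve the dimension.

**Lemma 1 (few peaks).** Let $s\ge2^{32}$, $A\ge2$, $\eta\in(0,1)$ and
$$r^2=80\,\frac{\log(8A)}{\log s}+10+4\log\frac1\eta.$$
If $\|h\|\le A$, then the set $S_i(h)=\{x:h_i^*(x)>\eta h_i^\sharp(x)+1\}$ is covered by at most $A^{3s}$ balls of radius $2^{1-i/2}r$.

*Proof.* Take $i=0$. Consider $K$ points of $S_0(h)$ at pairwise distances greater than $2r$. It suffices to show that $K\le A^{3s}$. For each such point $x$ choose $\theta_x$ and a sign $\chi_x$ with
$$\chi_x\langle h,\Phi_0(x,\theta_x)\rangle>\eta h_0^\sharp(x)+1.\tag{3}$$
Let $\nu$ be the uniform law on the $K$ points.

*Step 1 (a sub-Gaussian tilt).* Average (3) and apply Cauchy–Schwarz. Since $0\le\langle\Phi_0(x,\theta),\Phi_0(x',\theta')\rangle\le e^{-|x-x'|^2/2}$, we get
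$$A^{-2}\le\mathbb E_{\nu\otimes\nu}\,e^{-|x-x'|^2/2}.$$
Let $z$ maximize $Q(z)=\mathbb E_\nu e^{-s|x-z|^2/2}$ over $\mathbb R^d$. Jensen's inequality gives $Q(z)\ge A^{-2s}$. So each atom of the tilted law $\nu'\propto e^{-s|x-z|^2/2}\nu$ has mass at most $A^{2s}/K$.

The inequality $Q(z+v/s)\le Q(z)$ says that $\mathbb E_{\nu'}e^{\langle x-z,v\rangle}\le e^{|v|^2/(2s)}$ for all $v$. Using $|y|^j\le(j/(e\lambda))^je^{\lambda|y|}$ with $\lambda=\sqrt{js}/|v|$, we obtain
$$\mathbb E_{\nu'}|\langle x-z,v\rangle|^j\le2\big(j/(es)\big)^{j/2}|v|^j\qquad(j\ge1).\tag{4}$$

*Step 2 (cancelling low degrees).* Let $q=\lceil8\log(8A)/\log s\rceil$ and $t_l=l/(2q)$ for $0\le l<q$. Let $\omega_l$ be the Lagrange weights for extrapolation from these nodes to $1$. Then $\sum_l\omega_lt_l^j=1$ for $0\le j<q$, and
$$\sum_l|\omega_l|\le\sum_l\frac{(2q)^{q-1}}{l!\,(q-1-l)!}=\frac{(4q)^{q-1}}{(q-1)!}\le L:=11^q.$$
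With $\Delta_l=(1-t_l^2)|x-z|^2/2$, define
$$\Psi_x=\Phi_0(x,\theta_x)-\sum_l\omega_l\,e^{-\Delta_l}\,\Phi_0\big(z+t_l(x-z),\ \theta_x+\Delta_l\big).$$
Inner products of features are translation invariant, so we may set $z=0$ when computing $\langle\Psi_x,\Psi_{x'}\rangle$. The degree-$j$ component of $e^{-\Delta_l}\Phi_0(t_lx,\theta_x+\Delta_l)$ is then exactly $t_l^j$ times that of $\Phi_0(x,\theta_x)$. Degrees below $q$ cancel in $\Psi_x$. The others are multiplied by at most $2L$ in absolute value. As $1\le u<2$,
$$|\langle\Psi_x,\Psi_{x'}\rangle|\le4L^2\sum_{j\ge q}\frac{2^j}{j!}\,e^{-|x'|^2/2}\,|\langle x,x'\rangle|^j.$$
Apply (4), then $e^{-y^2/2}y^j\le(j/e)^{j/2}$, then $j!\ge(j/e)^j$. This gives
$$\|\mathbb E_{\nu'}\chi_x\Psi_x\|^2\le8L^2\sum_{j\ge q}(4/s)^{j/2}\le16L^2(4/s)^{q/2}.$$
Since $11\sqrt2\le16\le s^{1/8}$, the norm is at most $4s^{-q/8}\le1/(2A)$. Therefore
$$\mathbb E_{\nu'}\,\chi_x\langle h,\Psi_x\rangle\le\tfrac12.\tag{5}$$

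*Step 3 (counting).* We have $\Delta_l\ge3|x-z|^2/8$, and each point $z+t_l(x-z)$ lies within $|x-z|$ of $x$. So (3) gives
$$\chi_x\langle h,\Psi_x\rangle\ge1+\big(\eta-Le^{-|x-z|^2/4}\big)h_0^\sharp(x).$$
Since $r^2\ge4\log(L/\eta)$, the right side is at least $1$ when $|x-z|\ge r$. It is always at least $1-LA$, and at most one of the points has $|x-z|<r$. By (5), $\frac12\ge1-LA\cdot A^{2s}/K$. Since $L\le88A$, we conclude that $K\le176A^{2s+2}\le A^{3s}$. ∎

### A.3 What evaluations can change

**Lemma 2 (one evaluation).** Let $P$ be SLC and let $y$ be a linear functional. The conditional law $P^y$ is almost surely SLC, and $\mathbb E\exp(\mathcal W_1(P^y,P)^2/8)\le6$.

*Proof.* Restricting the density to a hyperplane preserves its form, which proves the first claim. Assume that $y$ is not constant, and rescale it to be one coordinate of an orthonormal system. The density $p$ satisfies
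$$p(v)p(v')\le p\big(\tfrac{v+v'}2\big)^2e^{-|v-v'|^2/4}.$$
For 1-Lipschitz $G$ and $\lambda\ge0$, it follows that
$$p(v)e^{\lambda G(v)}\,p(v')e^{-\lambda G(v')}\le e^{\lambda^2}p\big(\tfrac{v+v'}2\big)^2.$$
Let $q$ be the marginal density of $y$. Applying (F4) to the slices at $y$ and $y'$ gives
$$q(y)q(y')\,\mathbb E[e^{\lambda G}\mid y]\,\mathbb E[e^{-\lambda G}\mid y']\le e^{\lambda^2}q\big(\tfrac{y+y'}2\big)^2.\tag{6}$$
The case $\lambda=0$ shows that $q$ is log-concave, hence bounded, and that $\int\sqrt{q(y)q(y')}\,dy\le2$ for every $y'$. Thus $S(y)=\log(\sup q/q(y))$ satisfies $\mathbb Ee^{S/2}\le2$, and so $\mathbb ES\le2$.

By (6) and Jensen's inequality,
$$\lambda\big(\mathbb E[G\mid y]-\mathbb E[G\mid y']\big)\le\lambda^2+S(y)+S(y').$$
Average over $y'$, optimize $\lambda$, and take the supremum over $G$. Kantorovich duality gives $\mathcal W_1(P^y,P)\le2\sqrt{2+S(y)}$. The required expectation is therefore at most $2e<6$. ∎

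For the rest of this subsection, assume Assumption 2 and fix a policy. Condition on $W$ and on the policy's randomness. Let $P_t$ be the law of $\bar\xi$ after $t$ observations, $\mathbb E_t$ its expectation, and $m_t=\mathbb E_t\xi$. By Lemma 2, every $P_t$ is SLC, and
$$U:=\max_{1\le t\le n}\mathcal W_1(P_t,P_{t-1})\quad\text{satisfies}\quad\mathbb Ee^{U^2/8}\le6n.\tag{7}$$
Define
$$\Gamma_{i,t}=\sup_{x\in\mathbb R^d}(m_t-m_0)_i^*(x),\qquad\Gamma_i=\max_{t\le n}\Gamma_{i,t}\le nU.$$
We use Lemma 1 with $A=10n^2$ and $s=d^{(1-\gamma)/2}$. Then
$$r\le C\sqrt{\kappa+\log(1/\eta)},\qquad s\log A\le Cd^{(1+\gamma)/2}.\tag{8}$$

**Proposition 1 (few regions rise).** Let $I$ be a finite nonempty set of bands, $R>0$, $\eta\in(0,\frac12]$ and $r_I=\max_{i\in I}2^{1-i/2}r$. Let $\Omega$ be $\mathcal X$ or $\mathbb R^d$. For each $c$ within distance $R$ of $\Omega$, let $F_c$ be a 1-Lipschitz function of $\xi$, measurable in $c$, with
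$$F_c(\xi)-F_c(\xi')\le\sum_{i\in I}\sup_{B(c,R)}(\xi-\xi')_i^*.\tag{9}$$
Put $Z_t^c=\mathbb E_tF_c-\mathbb E_0F_c$, and let $\bar Z_t(x)$ be its Lebesgue average over $c\in B(x,R)$. Then
$$\mathbb E\max_{t\le n}\sup_{x\in\Omega}\bar Z_t(x)\le\eta\sum_{i\in I}\big(20b_i(R)+\mathbb E\Gamma_i\big)+2\sqrt{d\log(1+r_I/R)}+C|I|d^{(1+\gamma)/4}.$$

*Proof. Step 1 (one time).* Fix a history with $\mathcal W_1(P_t,P_0)\le n^2$. Couple $\xi$ under $P_t$ with $\xi'$ under $P_0$ so that $h=\xi-\xi'$ has $\mathbb E\|h\|\le n^2$. Call $c$ *hit* if $\|h\|\le A$ and $B(c,R)$ meets $\bigcup_{i\in I}S_i(h)$. By Lemma 1, the hit centers always have volume at most
$$v:=|I|A^{3s}\operatorname{vol}B(0,R+r_I).$$
By Fubini's theorem, $\Pr(c\text{ is hit})\le\frac1{10}$ outside a set of volume at most $10v$.

Fix $c$ outside that set. By Markov's inequality, (F1) and (2), each of the following five events fails with probability at most $\frac1{10}$:

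- $\|h\|\le A$;
- $c$ is not hit;
- $F_c(\xi)\ge\mathbb E_tF_c-4$;
- $F_c(\xi')\le\mathbb E_0F_c+4$;
- $\sum_{i\in I}\sup_{B(c,R)}\big[(\xi-m_t)_i^\sharp+(\xi'-m_0)_i^\sharp\big]\le20\sum_{i\in I}b_i(R)$.

Some outcome therefore satisfies all five. At that outcome $h_i^*\le\eta h_i^\sharp+1$ on $B(c,R)$ for every $i\in I$. Use (9) and the decomposition $h=(\xi-m_t)-(\xi'-m_0)+(m_t-m_0)$ to get
$$Z_t^c\le T_t:=8+|I|+\eta\sum_{i\in I}\big(20b_i(R)+\Gamma_{i,t}\big).$$

*Step 2 (first crossings).* Let $\tau_c$ be the first $t\le n$ with $\mathcal W_1(P_t,P_0)\le n^2$ and $Z_t^c>T_t$, or $\infty$ if there is none. This is a stopping time, and $\tau_c\ge1$. By Step 1, the set $\{c:\tau_c\le n\}$ almost surely has volume at most $10nv$.

Put $Y_c=\max_{\tau_c\le t\le n}(Z_t^c-Z_{\tau_c}^c)$, with $Y_c=0$ if $\tau_c=\infty$. The process $Z^c$ is a martingale. Doob's inequality and (F1) for $P_{\tau_c}$ give $\Pr(Y_c\ge y)\le e^{-y^2/2}$, conditionally on the history at $\tau_c$. Hence
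$$\mathbb E\big[\mathbf 1\{\tau_c\le n\}e^{Y_c^2/4}\big]\le2\Pr(\tau_c\le n).\tag{10}$$

Each step changes $Z^c$ by at most $U$. If $U\le n$, the distance condition in the definition of $\tau_c$ always holds. In that case, for all $t$ and $c$,
$$Z_t^c\le\max_{t'\le n}T_{t'}+U+Y_c.$$
If $U>n$, we use $Z_t^c\le nU$. By (7), $\mathbb EU\le\sqrt{8\log(6n)}$ and $\mathbb E[nU\mathbf 1\{U>n\}]\le C$.

*Step 3 (averaging).* Let $\bar Y$ be the supremum over $x\in\Omega$ of the average of $Y_c$ on $B(x,R)$. By Jensen's inequality,
$$e^{\bar Y^2/4}\le1+\frac1{\operatorname{vol}B(0,R)}\int\mathbf 1\{\tau_c\le n\}e^{Y_c^2/4}\,dc.$$
By (10), the right side has mean at most $1+20n|I|A^{3s}(1+r_I/R)^d$. Jensen's inequality and (8) now give
$$\mathbb E\bar Y\le2\sqrt{d\log(1+r_I/R)}+C|I|d^{(1+\gamma)/4}.$$
Combining this with Step 2 proves the claim. ∎

The bound in Proposition 1 contains $\Gamma_i$. The proposition also controls this quantity.

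**Corollary 1 (gain from evaluations).** For every band, $\mathbb E\Gamma_i\le CD$. Consequently $V_{\rm loop}(n)-V_{\rm loop}(0)\le CD$.

*Proof.* Take $I=\{i\}$, $\eta=\frac12$, $R=r_I$, $\Omega=\mathbb R^d$ and $F_c(\xi)=\sup_{B(c,R)}(\xi-m_0)_i^*$. By (2) and (8), $\mathbb E_0F_c\le b_i(R)\le CD$. By convexity, $(m_t-m_0)_i^*(x)\le\mathbb E_tF_c$ for all $c\in B(x,R)$. Averaging over these $c$ and applying Proposition 1 gives
$$\mathbb E\Gamma_i\le CD+\tfrac12\mathbb E\Gamma_i.$$
The left side is finite by (7), which proves the first claim. For the second, note that $\langle m_n-m_0,\Phi(\hat x)\rangle\le\sum_i\sqrt{w_i}\,\Gamma_i$, and average over $W$. ∎

### A.4 Localization of in-loop policies

Define the value of choosing one ball in advance and receiving its maximum:
$$V_{\rm ball}(R)=\mathbb E\max_c\ \mathbb E\Big[\max_{\mathcal X_{c,R}}f\ \Big|\ W\Big].$$

**Theorem 4 (localization).** Let Assumptions 1 and 2 hold, with $d$ large in terms of $\gamma$ and $d\le n\le\exp(d^\gamma)$. For all $R>0$ and $\delta\in(0,\frac12]$,
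$$V_{\rm loop}(n)\le V_{\rm ball}(R)+C\delta^{a/4}\sqrt{d\log(2+\kappa+R)}+2\sqrt{d\log\Big(1+\frac{C\sqrt\kappa}{\delta R}\Big)}+\frac C\delta\,d^{(1+\gamma)/4}.$$

*Proof.* Condition as in A.3. Take $\eta=\delta$ and $I=\{i:2^{|i|}\le1/\delta\}$. Then $|I|\le C/\delta$, and $r_I\le C\sqrt\kappa/\delta$ by (8). Define
$$\tilde f(x)=\langle m_0,\Phi(x)\rangle+\sum_{i\in I}\sqrt{w_i}\,\langle\xi-m_0,\Phi_i(x,0)\rangle,\qquad F_c=\max_{\mathcal X_{c,R}}\tilde f.$$
These functions are 1-Lipschitz and satisfy (9). For every $c\in B(\hat x,R)$,
$$\mathbb E_nf(\hat x)\le\mathbb E_n\tilde f(\hat x)+\sum_{i\notin I}\sqrt{w_i}\,\Gamma_i\le\mathbb E_0F_c+Z_n^c+\sum_{i\notin I}\sqrt{w_i}\,\Gamma_i.$$
By (2),
$$\mathbb E_0F_c\le\mathbb E_0\max_{\mathcal X_{c,R}}f+\sum_{i\notin I}\sqrt{w_i}\,b_i(R).$$
Average over $c\in B(\hat x,R)$, take expectations, and apply Proposition 1 with $\Omega=\mathcal X$. By Corollary 1,
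$$b_i(R)+\mathbb E\Gamma_i\le C(1+|i|)\sqrt{d\log(2+\kappa+R)}.$$
These terms enter with total coefficient at most
$$C\delta\sum_{i\in I}(1+|i|)+C\sum_{i\notin I}2^{-a|i|/2}(1+|i|)\le C\delta^{a/4}.$$
No constant depends on $W$ or on the policy, so averaging completes the proof. ∎

### A.5 The one-shot loop

Fix $R\ge1$ and $\eta\in(0,\frac12]$, and set $\alpha=1-\eta$.

**Lemma 3 (cost of a ball).** There is $C_\eta\ge1$, depending only on $\eta$ and the kernel, such that $N\ge d^{C_\eta R^2}$ implies $\sigma_N\le\eta$ on $\mathcal X_{c,2R}$.

*Proof.* Suppose that $\sigma_N$ exceeds $\eta$ somewhere in $\mathcal X_{c,2R}$. Variances decrease with $t$, and the shaped acquisition is at most $\eta$ outside the ball. So every $x_t$ lies in the ball and has $\sigma_{t-1}(x_t)>\eta$.

Let $K$ be the Gram matrix of the queries. Raising the noise variance to $1$ increases posterior variances. The chain rule for determinants therefore gives
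$$\log\det(\mathrm{Id}+K)\ge N\log(1+\eta^2)\ge N\eta^2/2.$$

Translate $c$ to $0$. Move each $x\in B(0,2R)$ radially inward to a point $x'$ whose norm is a multiple of $(\eta/C)^{1/a}$. By (1), this moves its feature by at most $\eta/4$. Then discard all degrees above $q$. By Markov's inequality, for any $u_0$ the discarded squared norm is
$$\int\Pr\big(\mathrm{Poisson}(u|x'|^2)>q\big)\,w(du)\le w((u_0,\infty))+4u_0R^2/q.$$
This is at most $\eta^2/16$ for suitable $u_0$ and $q=O_\eta(R^2)$. For fixed $|x'|$, the degree-$j$ components span at most $d^j$ dimensions. Thus all features of the ball lie within $\eta/2$ of one subspace of dimension $p\le d^{O_\eta(R^2)}$.

Projecting onto this subspace splits $K=K_1+K_2$ into positive semidefinite parts, with $\operatorname{rank}K_1\le p$ and $\operatorname{tr}K_2\le N\eta^2/4$. Hence
$$\log\det(\mathrm{Id}+K)\le p\log(1+N)+N\eta^2/4.$$
Since $\log(1+N)\le\sqrt N$, the two bounds force $N\le16p^2/\eta^4$. This is a contradiction when $C_\eta$ is large enough. ∎

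The ball depends on $W$, so the objective on it need not resemble a typical GP sample. The anchors correct the resulting bias.

**Proposition 2 (few anchors).** Let Assumptions 1 and 2 hold and $N\ge d^{C_\eta R^2}$. There is a document with $\mathbb EJ\le2\log(3+2\Lambda)+2$ and
$$\mathbb Ef(\hat x)\ge V_{\rm ball}(R)-C\eta\sqrt{d\log((2+R)/\eta)}.$$

*Proof. Step 1 (the center).* Let $\mathcal N$ be an $R$-net of $B(0,\Lambda+R)$ with at most $(3+2\Lambda)^d$ points. Discard the centers for which $\mathcal X_{c,2R}$ is empty. The expert chooses $c(W)\in\mathcal N$ within $R$ of a maximizing center in the definition of $V_{\rm ball}(R)$. Then
$$\mathbb E\max_{\mathcal X_{c(W),2R}}f\ge V_{\rm ball}(R).$$

The queries depend only on $c$. In $E\oplus\mathbb R^N$, let $\Pi_c$ project onto the orthogonal complement of the observation vectors $(\Phi(x_t),\sigma e_t)$. Put $\psi_x=\Pi_c\Phi(x)$. Write the prior mean as $\mu_0(x)=\langle g,\Phi(x)\rangle$ with $g\in E$. Gaussian conditioning gives the algebraic identities
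$$\|\psi_x\|=\sigma_N(x),\qquad f(x)-\mu_N(x)=\langle\bar\xi-g,\psi_x\rangle.$$
Define the seminorm $|v|_c=\max_{x\in\mathcal X_{c,2R}}|\langle v,\psi_x\rangle|$, and let $m=\mathbb E[\bar\xi\mid W]$. By Lemma 3, (1) and (F2), we can take $b=C\eta\sqrt{d\log((2+R)/\eta)}\ge\eta\sqrt d$ such that, for every $c\in\mathcal N$,
$$\mathbb E|\bar\xi|_c\le b/2,\qquad\mathbb E\big[|\bar\xi-m|_c\mid W\big]\le b/2.\tag{11}$$

*Step 2 (the bias has small norm).* By (11), the convex set $K_c=\{v:|v|_c\le b\}$ has Gaussian measure at least $\frac12$. By (F3) and a union bound,
$$\mathbb E\max_{c\in\mathcal N}\operatorname{dist}(\bar\xi,K_c)^2\le2\log|\mathcal N|+2.$$
Squared distance to a convex set is convex. Conditional Jensen therefore yields $v=v(W)$ with
$$|m-v|_{c(W)}\le b,\qquad\mathbb E\|v\|^2\le2d\log(3+2\Lambda)+2.$$

*Step 3 (the anchors).* Set $\beta=b/\eta^2$ and $c=c(W)$, and start from $g=0$. While some $x\in\mathcal X_{c,2R}$ and sign $\chi$ satisfy $\chi\langle m-g,\psi_x\rangle>2b$, the expert records the anchor $(x,\chi)$ and adds $\beta\chi\Phi(x)$ to $g$.

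Before such an update, $\chi\langle v-g,\psi_x\rangle>b$. The update therefore lowers $\|\Pi_c(v-g)\|^2$ by at least
$$2\beta b-\beta^2\eta^2=b^2/\eta^2\ge d.$$
Hence $J\le\|v\|^2/d$, which gives the bound on $\mathbb EJ$.

At termination $|m-g|_c\le2b$, so $\mathbb E|\bar\xi-g|_c\le5b/2$ by (11). Finally, $f(\hat x)\ge\max_{\mathcal X_{c,2R}}f-2|\bar\xi-g|_c$. ∎

**Proof of Theorem 1.** Combine Theorem 4 with Proposition 2, taking $\eta=\delta$. For $1\le R\le\sqrt\kappa/\delta^2$ and $N\ge d^{C_\delta R^2}$, the loss against $V_{\rm loop}(n)$ is at most
$$C\delta^{a/4}\sqrt{\log(1/\delta)}\;D+2\sqrt{d\log\Big(1+\frac{C\sqrt\kappa}{\delta R}\Big)}+\frac C\delta\,d^{(1+\gamma)/4}.$$
Fix $\delta$ so small that the first term is at most $\varepsilon D/3$ and $2\sqrt{\log(1+C\delta)}\le\varepsilon/3$. The last term is at most $\varepsilon D/3$ for large $d$. Choose $\kappa_0\ge C_\delta$ such that
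$$2\sqrt{\log(1+C\sqrt{C_\delta}/\delta)}\le\tfrac\varepsilon3\sqrt{\log(2+\kappa_0)}.$$

- If $\kappa\ge\kappa_0$, take $R=\sqrt{\kappa/C_\delta}$. Then any $N\ge d^\kappa=n$ suffices.
- If $\kappa<\kappa_0$, take $R=\sqrt\kappa/\delta^2$. Then any $N\ge d^{C_1}$ suffices, where $C_1=\lceil C_\delta\kappa_0/\delta^4\rceil$.

In both cases the middle term is at most $\varepsilon D/3$. ∎

### A.6 Correlated models

Write $k(L)$ for the kernel at distance $L$. It decreases to $0$ as $L\to\infty$.

**Lemma 4 (maxima on balls).** On $\mathcal X_d$, for all $c$ and $R\ge1$,
$$\mathbb E\max_{\mathcal X_{c,R}}f\le\sqrt{2d\log R}+C\sqrt d.$$
If $R\to\infty$ with $R\le\sqrt d/\ell$, then $\mathbb E\max_{\mathcal X_{0,R}}f\ge(1-o(1))\sqrt{2d\log R}$. In particular, $\mathbb E\max f=(1+o(1))\sqrt{d\log d}$.

*Proof.* Cover the ball by $(3R)^d$ unit balls. The maximum on each has mean at most $C\sqrt d$, by (1) and (F2). The upper bound follows from (F1).

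For the lower bound, consider the cube $[-R/\sqrt d,R/\sqrt d]^d\subset B(0,R)$. Rounding toward zero takes each of its points to a grid point of the cube within distance $1$. Put $L=\log R$. By volume comparison, a maximal $L$-separated set of these grid points has at least $(R/(CL))^d$ elements. Their correlations are at most $k(L)=o(1)$. The Sudakov–Fernique comparison with independent variables of variance $1-k(L)$ gives the bound. Taking $R=\sqrt d/\ell$ gives the last claim. ∎

**Proof of Theorem 2.** Put $H=\sqrt{d\max(\rho^2\log d,\log\kappa)}$, so that $\sqrt d=o(H)$. The likelihood of $W$ is Gaussian, so Assumption 2 holds. Write $f=\rho W+\sqrt{1-\rho^2}f''$, where $W$ and $f''$ are independent GPs with kernel $k$.

*Lower bound.* Fix $\eta$ and take $R=\sqrt{\kappa/C_\eta}$. A ball centered at the maximizer of $W$ has value at least $\rho\,\mathbb E\max W$. By Lemma 4, a ball centered at $0$ has value at least $(1-o(1))\sqrt{d\log\kappa}$. Thus $V_{\rm ball}(R)\ge(1-o(1))H$. By Proposition 2, the one-shot loop reaches $(1-C\eta-o(1))H$ with $n$ evaluations. Let $\eta\to0$ slowly. The one-shot loop is itself an in-loop policy.

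*Upper bound.* Take $R=\sqrt\kappa$ in Theorem 4 and let $\delta\to0$ slowly. This gives $V_{\rm loop}(n)\le V_{\rm ball}(R)+o(H)$.

Write $W(x)=\langle\omega,\Phi(x)\rangle$ with $\omega$ standard Gaussian in $E$. For $c$ in the net $\mathcal N$ of Proposition 2, define
$$G_c(v)=\mathbb E_{f''}\max_{x\in\mathcal X_{c,2R}}\Big(\rho\langle v,\Phi(x)\rangle+\sqrt{1-\rho^2}f''(x)\Big).$$
This function is 1-Lipschitz, and $\mathbb EG_c(\omega)\le H+C\sqrt d$ by Lemma 4. After enlarging $C$, the set $\{G_c\le H+C\sqrt d\}$ has Gaussian measure at least $\frac12$. Also $\log|\mathcal N|\le(\frac12+o(1))d\log d$. By (F3), with probability at least $1-e^{-d}$, every $c\in\mathcal N$ admits a decomposition
$$\omega=\omega_c+v_c,\qquad G_c(\omega_c)\le H+C\sqrt d,\qquad\|v_c\|^2\le2d\log d.$$
The complementary event contributes $o(1)$ to $V_{\rm ball}(R)$, by Cauchy–Schwarz.

Fix $\varepsilon>0$ and choose $L$ with $k(L)\le\varepsilon^2/4$. Let
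$$S_c=\{x:\langle v_c,\Phi(x)\rangle>\varepsilon\sqrt{d\log d}\}.$$
If $S_c$ contains $K$ points that are $L$-separated, averaging their features gives $\varepsilon^2\le2(1/K+k(L))$. So $S_c$ is covered by at most $4/\varepsilon^2$ balls of radius $L$.

Condition on $W$ and split $\mathcal X_{c,2R}$ into two parts.

- Outside $S_c$, the expected maximum of $f$ is at most $G_c(\omega_c)+\varepsilon H$.
- Inside $S_c$, it is at most $\rho\max W+O_\varepsilon(\sqrt d)$, by (F2).

Both maxima have conditional variance at most $1$. The mean of the larger one therefore exceeds the larger mean by at most $2$. Likewise, by Lemma 4,
$$\mathbb E\max(H,\rho\max W)\le\max(H,\rho\,\mathbb E\max W)+1=(1+o(1))H.$$
Hence $V_{\rm ball}(R)\le(1+\varepsilon+o(1))H$ for every $\varepsilon>0$. ∎

### A.7 General knowledge

**Proof of Theorem 3.** Define a key $S\in\{\pm1\}^d$ by
$$S_i=\operatorname{sign}\big(f(e_i/\ell)-f(-e_i/\ell)\big).$$
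Reflection in coordinate $i$ preserves the law of $f$ and flips only $S_i$. So $S$ is uniform.

Let $x^\star$ maximize $f$, and let $W$ be a table indexed by $\{\pm1\}^d$. Set $W[S]=x^\star$. For each $z\ne S$, draw $W[z]$ independently from the law of $x^\star$ given $S=z$. Conditionally on $S$, the entries are independent, and entry $z$ has the law of $x^\star$ given $S=z$. Thus $W$ has independent entries and is independent of $S$.

(a) Evaluate each of the $2d$ points $\pm e_i/\ell$ exactly $d^5$ times. Each difference defining $S$ has a fixed positive variance, so its sign is misread with probability $O(d^{-5/2})$. Recommend the table entry at the estimated key. This equals $x^\star$ except with probability $O(d^{-3/2})$. Since $\mathbb E\max|f|^2=O(d\log d)$, Cauchy–Schwarz bounds the expected loss by $o(1)$.

(b) Let $\mathsf{Doc}$ be the message. The law of $W$ given $f$ depends only on $(S,x^\star)$. By the independence properties above, the mutual information satisfies
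$$I(\mathsf{Doc};f)=I(\mathsf{Doc};W[S]\mid S)=2^{-d}\sum_zI(\mathsf{Doc};W[z])\le2^{-d}I(\mathsf{Doc};W)\le2^{-d/2}.$$
By Pinsker's inequality, the law of $(\mathsf{Doc},f)$ is within $2^{-d/4}$ of the product of its marginals in total variation. Under the product law the message is only private randomness, so the optimizer has value at most $V_0(N)$. A maximal coupling and Cauchy–Schwarz show that the two values differ by at most
$$2\cdot2^{-d/8}\big(\mathbb E\max|f|^2\big)^{1/2}=o(1),$$
whatever $N$ is. ∎
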